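# A Dichotomy for the Most Probable Labeling Problem in Fixed HMMs, up to Refinement of the Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brejová, Brown, and Vinař showed that finding the most probable labeling is NP-hard for one fixed hidden Markov model (HMM), and asked for a complete characterization of the hard models. We give such a characterization for topologies, up to *refinement*: copying states according to finite-state information about the labeling. A polynomial-time test divides all topologies into tame and wild ones. Every fixed HMM on a tame topology, or on any of its refinements, can be decoded exactly in quasi-polynomial time. Every wild topology has a refinement carrying a fixed binary HMM that is NP-hard to decode. If all states have self-loops and symbols are emitted on transitions, the same boundary holds without refinement, over finite alphabets. We also show that a fixed HMM can be decoded in polynomial time if each labeling of length $n$ has $o(n^2)$ state paths, while $O(n^2)$ paths can already give NP-hardness.

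## 1 Introduction

We identify the features of an HMM topology that can make the most probable labeling problem hard when the whole model is fixed and only the sequence varies. In their absence, one algorithm solves the problem in quasi-polynomial time. In their presence, we construct a fixed NP-hard model, in general after making copies of the states.

In sequence annotation, several states of an HMM often share a label, such as "exon" or "intron". The probability of a labeling is then a sum over state paths, and the Viterbi algorithm need not find the best labeling. Lyngsø and Pedersen [10] proved the problem NP-hard when the HMM is part of the input. Brejová, Brown, and Vinař [3, 4] pointed out that applications use a fixed model, and constructed a fixed model that is still hard. They also gave a quadratic algorithm under the *critical edge condition*, which requires paths with the same labeling to use the same edges wherever the label changes.

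This leaves a wide gap between sufficient conditions and particular hard examples. The authors of [3] asked for a complete characterization. They singled out models that offer several alternative submodels for a structure with more than one label, such as several types of genes. We know of no earlier characterization for fixed HMMs.

Our answer concerns disjoint state paths with a common labeling, which we call *tracks*. Probability can pass from one track to another over a *bridge*. It can also leave a track and rejoin it after an arbitrarily long *detour*. Two combinations of bridges and detours lead to NP-hardness when they can be repeated along with a choice of labels (Section 3). Without them, decoding takes quasi-polynomial time (Section 4). In particular, this covers parallel alternatives that each satisfy the critical edge condition.

The general hardness theorem lets us copy states according to finite-state information about the labeling. Gene finders do this when they keep three copies of an intron model, or separate internal exons from terminal ones. Such copying adds no path to any labeling.

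Several of our tools have earlier sources. Pruning forward vectors by linear programming comes from partially observable control [12]; Wu and He [14] use it for switched linear systems. Our contribution is a bound on the number of surviving vectors. Lemma 3 adapts Gusfield's halving argument for parametric shortest paths [9] and its extensions to several parameters [2, 6, 8]. Such bounds were applied to convex path objectives in [11], and to probabilistic automata with two paths per word in [7]. Reductions from Partition were used for marginal MAP with input probabilities by de Campos [5], and the quadratic form in one of our cases is a half-product [1].

## 2 Tame and Wild Topologies

A *topology* $H$ is a finite directed graph with a silent start state $s$, a silent final state $f$, and a set $Q$ of labeled emitting states. No edge enters $s$ or leaves $f$. A *complete path* is a walk $s\,q_1\dots q_n\,f$, and its *labeling* is the word of labels of $q_1,\dots,q_n$. We discard states that lie on no complete path.

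An *HMM on $H$* has a finite alphabet, rational emission probabilities $\mathrm{em}_q(x)$, and rational transition probabilities $\mathrm{tr}(p,q)$ that vanish outside the edges of $H$. Edges and emissions may have probability zero. To *decode* the HMM is to find, given $x=x_1\dots x_n$, a labeling $w$ maximizing $\Pr(x,w)$.

**Definition 1 (Refinement).** Let $G$ be a topology in which different complete paths have different labelings. The *refinement* $H\times G$ has as its states the pairs $(q,g)$ of equally labeled states. It has an edge wherever both coordinates have one.

Every labeling has either the same paths in $H\times G$ as in $H$, or none.

For $k\ge1$, define a graph $H_k$ as follows. Its vertices are the tuples $P=(P[1],\dots,P[k])$ of distinct states that are occupied, at one position, by $k$ complete paths with a common labeling. There is an edge $P\to P'$ if $P[a]\to P'[a]$ is an edge of $H$ for every $a$. A walk in $H_k$ has a labeling, and consists of $k$ *tracks*, one per coordinate. By a *component* we mean a strongly connected component.

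**Definition 2 (Bridges and detours).** Let $C$ be a component of $H_k$.

- $C$ is *branching* if two walks in $C$ with the same ends and the same length have different labelings.
- A *side path* from track $a$ to track $b$, along a walk $P_0\dots P_m$ in $C$, is a walk $r_0\dots r_m$ in $H$ with the same labeling, such that $r_0=P_0[a]$, $r_m=P_m[b]$, and $r_t$ does not occur in $P_t$ for $0<t<m$.
- A side path with $a\ne b$ is a *bridge* $a\to b$.
- A side path with $a=b$ is a *detour* if $(P_t,r_t)=(P_{t'},r_{t'})$ for some $0<t<t'<m$.

Track $a$ is *rough* if it has a detour along some walk in $C$, and *smooth* otherwise.

**Definition 3 (Wild topology).** A component is *wild* if it is branching and has at least one of the following:

- **(W1)** bridges $a\to b$ and $b\to c$, where $c=a$ is allowed;
- **(W2)** a rough track $r$ that is an end of a bridge, together with either a second rough track or a bridge of which $r$ is not an end.

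The topology $H$ is *wild* if some $H_k$ has a wild component, and *tame* otherwise.

**Theorem 1 (Dichotomy).** *Let $H$ be a topology.*

1. *If $H$ is tame, every fixed HMM on $H$ or on a refinement of $H$ can be decoded in time $2^{(\log n)^{O(1)}}$.*
2. *If $H$ is wild, some refinement of $H$ carries a fixed HMM over $\{0,1\}$ that is NP-hard to decode.*
3. *Which case holds can be decided in time polynomial in the size of $H$.*

Thus, unless all of NP has quasi-polynomial algorithms, the wild topologies are exactly those with a refinement carrying an NP-hard HMM.

*Examples.* An edge of $H_2$ that changes the label gives two equally labeled complete paths with different critical edges. If the topology satisfies the critical edge condition, no component with $k\ge2$ is therefore branching, and the topology is tame.

Next, let several submodels communicate only through a background state, which has its own label and is the only neighbor of $s$ and $f$. Suppose each submodel, together with the background state, satisfies the critical edge condition. For $k\ge2$, neither tracks nor side paths can visit the background state. A branching component contains a label change, so its tracks lie in different submodels. It therefore has no bridges. Hence these models of alternative gene types are tame.

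To see the boundary more closely, take an exon state and an intron state, with self-loops and edges in both directions. Make two copies, join both exon states to $s$ and $f$, and add an edge from the first exon state to the second. This topology is tame. Adding the reverse edge makes it wild by (W1). Alternatively, insert a looping tail state, also labeled "intron", at the end of an intron. This makes the corresponding track rough. The topology stays tame if we do this in one copy, and becomes wild by (W2) if we do it in both.

*Testing the Condition.* Conditions (W1) and (W2) involve at most four tracks. Deleting the other coordinates maps a wild component into a wild component, so it suffices to examine $k\le4$. The vertices of $H_k$ are found by forward and backward search among equally labeled $k$-tuples.

A component $C$ is branching exactly when, in $C\times C$, some walk between two diagonal pairs visits a pair with different labels. Side paths are found by searching the graph of equally labeled pairs $(P,r)$ with $P\in C$ and $r$ not in $P$. For a detour, the search must pass through a vertex on a cycle of this graph. This proves part 3 of Theorem 1.

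**Lemma 1.** *A refinement of a tame topology is tame.*

*Proof.* The tracks of a walk in $(H\times G)_k$, and any side path along it, extend to complete paths with one common labeling. These paths have the same projection to $G$, so at each position they are distinguished by their $H$-coordinates alone. Deleting the $G$-coordinate therefore preserves tracks, labelings, bridges, and detours. It maps a wild component into a wild component. □

## 3 NP-Hardness Proof

We first show that a matrix problem associated with a wild component is NP-hard. We then simulate that problem by a fixed HMM.

*Programs.* Fix a wild component $C$ of $H_k$. Let $D_a(y)$ be the $k\times k$ identity matrix with entry $(a,a)$ replaced by $y$. For $a\neq b$, let $E_{ab}(y)$ be the identity matrix with entry $(a,b)$ replaced by $y$. The *instructions* are:

- $D_a(0)$, $D_a(1/2)$, and $D_a(2)$, for every track $a$;
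- $E_{ab}(1)$, for every bridge $a\to b$;
- $D_a(1+2^{-j})$, for every rough track $a$ and every $j\ge1$, with $j$ written in unary.

A *program* is a sequence of instructions, and its *value* is their product.

**Definition 4 (Best-Product).** Given programs with values $A_i^+,A_i^-$ for $1\le i\le N$, find signs $\sigma_1,\dots,\sigma_N$ maximizing the sum of the entries of $A_1^{\sigma_1}\cdots A_N^{\sigma_N}$.

**Theorem 2.** *Best-Product is NP-hard for every wild component.*

*Proof.* We reduce from Partition: given positive integers $m_1,\dots,m_N$, decide whether $\sum\sigma_im_i=0$ for some signs. Put
$$\delta=\frac{10^{-N-1}}{\sum_i m_i},\qquad y_i=\sigma_i\delta m_i,\qquad z=\sum_i y_i .$$
By adding diagonal instructions to the first and last programs, we may use the objective $\alpha A_1^{\sigma_1}\cdots A_N^{\sigma_N}\beta$ for any row $\alpha$ and column $\beta$ with entries in $\{0,1,2\}$.

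*Goal of the Construction.* We describe ideal matrices $A_i$, each depending only on its own sign, for which the objective is a function $g(z)$ satisfying
$$g(z)\le g(0)-z^2/10\qquad\text{for }|z|\le 1/100. \tag{1}$$
Each $A_i$ will be a product of at most four factors. A factor is either $E_{ab}(y)$ for a bridge, with $0\le y\le2$, or $D_a(y)$ for a rough track, with $1/2\le y\le2$. Afterwards we approximate these factors by programs. Unmentioned entries of $\alpha$ and $\beta$ are zero.

*Bridges $a\to b\to a$.* Work on coordinates $a,b$. Let $R(y)$ be the rotation by angle $y$, and put
$$Z=\frac13\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad A_i=Z^{1-i}R(y_i)Z^{i}.$$
Both $Z$ and $Z^{-1}$ have spectral norm 3, so $\|A_i-Z\|\le 9^N|y_i|\le1/10$. Let $p,u$ be the first and second diagonal entries of $A_i$, and let $q$ be its upper right entry. Since $\det A_i=1$,
$$A_i=E_{ba}\!\left(\tfrac{u-1}{q}\right)E_{ab}(q)\,E_{ba}\!\left(\tfrac{p-1}{q}\right),$$
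and all three parameters lie in $[0,2]$. The product of the $A_i$ is $R(z)Z^N$. With $\alpha=\beta^{\mathsf T}=(1,1)$, we obtain $g(z)=2\cdot3^N\cos z$.

*Bridges $a\to b\to c$ with $c\ne a$.* Put $h_i=\frac12-(N+1-2i)y_i$ and $v_i=h_i/(1-y_i)$, and let
$$A_i=E_{ab}(v_i)\,E_{bc}(1-y_i)\,E_{ab}(1+y_i-v_i).$$
Its entries $(a,b)$, $(b,c)$, and $(a,c)$ are $1+y_i$, $1-y_i$, and $h_i$. Let $\alpha,\beta$ select entry $(a,c)$ of the product. This entry is
$$g(z)=\sum_i h_i+\sum_{i<j}(1+y_i)(1-y_j)=\frac{N^2+\delta^2\sum_i m_i^2-z^2}{2}.$$

*Condition (W2) without (W1).* Transposing the product reverses all bridges, so we may assume that the rough track $r$ has a bridge $r\to b$. Put
$$u_i=\exp(y_i),\qquad h_i=1-(N-i+1)(u_i-1),\qquad K_i=E_{rb}(h_i)D_r(u_i).$$
By downward induction, entry $(r,b)$ of $K_i\cdots K_N$ is $N-i+2-u_i\cdots u_N$. For $i=1$ it is $N+1-\exp z$. Set $\alpha_r=\beta_b=1$. There are three possibilities.

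- If $b$ is rough, let $A_i=K_iD_r(u_i^{1/N})D_b(u_i^{1/N})$. Then $g(z)=\exp(z/N)(N+1-\exp z)$.
- If a track $c\notin\{r,b\}$ is rough, let $A_i=K_iD_c(\sqrt{u_i})$, $\alpha_c=2$, and $\beta_c=1$. Then $g(z)=N+2-(\exp(z/2)-1)^2$.
- If a bridge $c\to d$ avoids $r$, then $c\ne b$, since (W1) fails. Let $A_i=K_iE_{cd}(1+y_i)$ and $\alpha_c=\beta_d=1$. Whether or not $d=b$, we get $g(z)=2N+1-\exp z+z$.

In every case $g'(0)=0$ and $g''\le-1/5$ on $[-1/100,1/100]$, which gives (1).

*Approximation by Programs.* For every integer $j$,
$$E_{ab}(2^j)=D_a(2^j)E_{ab}(1)D_a(2^{-j}),$$
and $E_{ab}(y)E_{ab}(y')=E_{ab}(y+y')$. A binary expansion therefore approximates $E_{ab}(y)$ to $B$ bits by a program of size $O(B^2)$.

For $D_a(y)$, first take out a factor $1/2$ if $y<1$. The remaining factor $\rho$ lies in $[1,2]$. For $j=1,\dots,B$, if $\rho\ge1+2^{-j}$, output $D_a(1+2^{-j})$ and divide $\rho$ by $1+2^{-j}$. After step $j$ we have $1\le\rho\le1+2^{-j}$, because $1+2^{1-j}\le(1+2^{-j})^2$.

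All parameters can be computed to $B$ bits in polynomial time. The objective involves at most $4N$ bounded matrices of fixed size, so its total error is at most $2^{O(N)-B}$. Some $B=O(N+\log\sum m_i)$ makes this smaller than $\delta^2/20$. A nonzero $z$ has $|z|\ge\delta$. By (1), if a partition exists, every optimal choice of signs is a partition. □

*Connection to HMMs.* Fix a tuple $P\in C$. Since $C$ is branching and strongly connected, there are closed walks $U,U'$ at $P$ with equal lengths and different labelings.

Each instruction is realized by a *routine*. This is a closed walk at $P$, possibly with one side path, viewed as a layered graph with weights on its vertices. Only the edges of the tracks and of the side path are present. Entry $(a,b)$ of the instruction is the total weight of the paths from $P[a]$ in the first layer to $P[b]$ in the last. Weights are 1 unless stated otherwise.

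- For $D_a(y)$ with $y\in\{0,1/2,2\}$, use $U$ and give an inner vertex of track $a$ weight $y$.
- For $E_{ab}(1)$, extend a walk with a bridge $a\to b$ to a closed walk at $P$.
- For a rough track $a$, extend a walk with a detour in the same way. The part between the two equal pairs $(P_t,r_t)$ is a *loop*, which can be repeated. Call the part after it the *tail*.

We adjust the last routine. Append $U$ or $U'$ to the tail, and replace the loop by a power of itself at least as long as the new tail. Choose between $U$ and $U'$ so that the labeling of the tail is not a prefix of the labeling of the loop. Give the second vertex of the side path in the loop weight $1/2$. Running the loop $j$ times now realizes $D_a(1+2^{-j})$.

There are finitely many routines. The *idle version* of a routine has the same tracks, no side path, and all weights 1. It realizes the identity matrix.

**Theorem 3.** *If $H$ is wild, some refinement of $H$ carries a fixed HMM over $\{0,1\}$ that is NP-hard to decode.*

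*Proof.* We build the topology $G$ together with the edges of $H\times G$ that will be used.

The graph $G$ has two *hubs* $h_+,h_-$, both with the label of $P$. An initial path leads from $s$ to $h_+$. Its labeling is that of $k$ equally labeled paths of $H$ from $s$ to the states of $P$. Choose these paths so that two of them that meet also agree before the meeting. Each state of $P$ is then reached exactly once.

From each hub $h_\sigma$ leave the following *routes*, made of new vertices:

- For every routine $I$ and sign $\tau$, a route named $(\tau,I)$ returns to $h_\sigma$. It follows $I$ if $\tau=\sigma$, and the idle version of $I$ otherwise. A loop of the routine becomes a cycle of $G$.
- Two routes, both named *switch*, lead to $h_+$ and to $h_-$.
- A route named *exit* leads to $f$. It follows equally labeled paths of $H$ from the states of $P$ to $f$, chosen to agree after they meet.

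Every route begins with a *header*, followed by one plain copy of $U$. A switch route contains nothing else. The header is a concatenation of $\mu$ walks from $\{U,U'\}$, where the constant $\mu$ is large enough to give different routes different headers.

Two paths of $G$ can diverge only at a hub or at the beginning of a loop. In the first case the headers distinguish their labelings, and in the second the choice of the tail does. Thus $H\times G$ is a refinement.

Give each used state $q$ uniform transition probabilities on its $\deg(q)$ used outgoing edges. The states in a header emit, with probability 1, the successive bits of a binary code for the name of the route. The states in the first layer of a loop emit 0 with probability 1, and those in the first layer of a tail emit 1. All these *signal* states have weight 1 and out-degree 1. Every other used state $q$, of weight $\omega(q)$, emits 0 with probability $\kappa\,\omega(q)\deg(q)$, for a small rational constant $\kappa>0$. Unused states are never reached, and their probabilities are arbitrary. The HMM is now fixed.

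Given an instance of Best-Product, write a list of route names. For each $i$, list *switch*, then the instructions of $A_i^+$ with sign $+$, then those of $A_i^-$ with sign $-$. End with *exit*. Let $x$ contain the signal bits for this list, including the required loop counts, and 0 at all other positions. Routes with the same name have the same shape, so $x$ is well defined. Its length is polynomial.

The signal bits force a path of positive probability to follow the list. Its projection to $G$ is free only at the switches, where it chooses $\sigma_1,\dots,\sigma_N$. The factors $\deg(q)$ cancel the transition probabilities. Hence the labeling for these signs has probability equal to the sum of the entries of $A_1^{\sigma_1}\cdots A_N^{\sigma_N}$, times a positive factor independent of the signs. All other labelings have probability zero. The signs can be read from the headers, so Theorem 2 applies. □

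*Hardness Without Refinement.* In a *transition-emitting* HMM, the symbol at position $t$ is drawn from a distribution $\mathrm{em}_{pq}$ attached to the edge that enters the $t$-th state.

**Theorem 4.** *If $H$ is wild and every emitting state has a self-loop, then $H$ itself carries a fixed transition-emitting HMM that is NP-hard to decode.*

*Proof.* Give all edges positive probabilities, with equal probabilities on the edges entering $f$. The self-loops make this possible. Let the alphabet consist of all maps $x$ from edges to $\{0,1/2,1,2\}$, and one extra symbol. Put $\mathrm{em}_{pq}(x)=\kappa\,x(p,q)/\mathrm{tr}(p,q)$, and give the remaining probability to the extra symbol. Up to a common factor, the input now prescribes a weight from $\{0,1/2,1,2\}$ for every edge at every position.

Since $C$ is branching, we may choose $P$ so that $C$ has an edge $P\to P'$ that changes the label. For each $i$, take the walk that uses this edge, returns to $P$, follows the routines of $A_i^+$ and of $A_i^-$ with their loops unrolled, and ends with $P\to P'$. Let $W^\sigma$ be the version in which the routines of $A_i^\sigma$ are active and the others are idle. Move each vertex weight to the entering edges.

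The two versions have the same labeling. Number its maximal runs of equal labels $0,\dots,m$. Run 0 is the single layer $P$, and run $m$ is the single layer $P'$. Self-loops of weight 1 let us repeat any layer without changing the matrix. For large $\Lambda$, we can therefore stretch both versions as follows. They start together at $P$. In the $j$-th of $m$ slots of length $\Lambda$, version $W^+$ is in run $j$ and version $W^-$ is in run $j-1$. One step later both are at $P'$.

The two versions now have different labels at every inner position. Their union thus admits only two labelings, with matrices $A_i^+$ and $A_i^-$. Join consecutive unions by a plain walk from $P'$ to $P$. Add initial and final paths as in Theorem 3, and give all other edges weight 0. Decoding this input solves Best-Product. □

## 4 Computing the Most Probable Labeling

We now fix an HMM on a tame topology. Constants may depend on the HMM. The arguments apply equally to transition-emitting HMMs, with $\mathrm{em}_{pq}$ in place of $\mathrm{em}_q$.

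### 4.1 Extreme Fragments

We first remove zeros. Let $D$ be a common denominator of the probabilities, so that each $\Pr(x,w)$ is a multiple of $D^{-2n-1}$. Replace every zero emission probability, and every zero probability on an edge of $H$, by $\frac12|Q|^{-n}D^{-2n-1}$. The weight of a labeling grows by less than $D^{-2n-1}$. A labeling of maximum weight is therefore most probable in the original HMM.

For a position $t$ and a label $\ell$, let $M_t(\ell)[p,q]=\mathrm{tr}(p,q)\,\mathrm{em}_q(x_t)$ if $q$ has label $\ell$, and 0 otherwise. For a label word $w$ on an interval of positions, let $M(w)$ be the product of these matrices. We want to maximize $\alpha^sM(w)\beta^f$, where $\alpha^s$ is the indicator row of $s$ and $\beta^f[q]=\mathrm{tr}(q,f)$.

An *initial set* is the set of states reached from $s$ by reading some one label word. A *final set* is the set of states from which one can read some one label word and then enter $f$. Empty words are allowed. Both families are finite and depend only on $H$.

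**Definition 5 (Extreme fragment).** A *fragment* consists of an interval, a label word $w$ on it, an initial set $I$, and a final set $F$, such that some path from $I$ reads $w$ and ends in $F$. It is *extreme* if, for some nonnegative vectors $\alpha,\beta$ with supports $I,F$, the word $w$ is the lexicographically first maximizer of $\alpha M(\cdot)\beta$ on that interval.

If $w=uzv$, the *restriction* of the fragment to $z$ has the supports of $\alpha M(u)$ and $M(v)\beta$ as its initial and final sets. These sets depend only on the fragment. A restriction of an extreme fragment is extreme: a better replacement for $z$, or an equally good earlier one, would give such a replacement for $w$.

**Lemma 2.** *The HMM can be decoded in time polynomial in $n$ and the number of extreme fragments.*

*Proof.* Let $X_t$ be the set of words of extreme fragments on $[1,t]$ with $I=\{s\}$, and let $X_0$ contain the empty word. Every word in $X_t$ extends a word in $X_{t-1}$ by one label. Form all these candidates and their vectors $\alpha^sM(w)$.

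For each candidate and each final set $F$, test whether some $\beta$ with support $F$ makes the candidate the first maximizer among the candidates, with positive value. This is a homogeneous system of linear inequalities whose coefficients have polynomially many bits. The test identifies $X_t$ exactly, because the true first maximizer for such a $\beta$ is itself a candidate. Finally, return the best word in $X_n$ for $\beta^f$. If $X_n$ is empty, all labelings have probability zero. □

### 4.2 A Bound on Parametric Paths

Consider an acyclic graph with at most $V\ge2$ vertices and no parallel edges, whose paths have at most $n$ edges. Each edge $e$ has a number $\rho_e>0$ and a vector $\mathbf b_e\in\mathbb R^d$, where $d$ is constant. For $\theta\in\mathbb R^d$, put
$$\varphi_e(v)=\rho_ev+\theta\cdot\mathbf b_e,\qquad \varphi_{e_1\dots e_m}=\varphi_{e_1}\circ\dots\circ\varphi_{e_m}.$$
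Among paths with the same ends, the *winner* at $(\theta,v)$ is the one maximizing $\varphi(v)$. Ties are broken by a total order that is preserved when both paths are extended equally at either end.

**Lemma 3.** *At most $V^{O(\log^2n)}$ paths win for some $(\theta,v)\in\mathbb R^{d+1}$.*

*Proof.* Let $W_h(\theta)$ be the set of paths that win for some $v$ when only paths with at most $2^h$ edges compete. Empty paths are included.

First fix $\theta$. Each path wins on an interval of values $v$. Let $m_h$ be the largest number of paths in $W_h(\theta)$ with the same ends, so $m_0=1$. A winner at level $h+1$ splits at some vertex into two paths $\pi_1\pi_2$ with at most $2^h$ edges each. Since all maps are increasing, $\pi_2$ wins at $v$ at level $h$, and $\pi_1$ wins at $\varphi_{\pi_2}(v)$. The latter value is a maximum of increasing functions, so it increases with $v$. For each splitting vertex, at most $2m_h$ pairs therefore occur. Thus $m_{h+1}\le2Vm_h$, and for all $h\le\lceil\log_2n\rceil$,
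$$|W_h(\theta)|\le K:=V^2(2V)^{\lceil\log_2n\rceil}.$$

Now let $\theta$ vary. The set $W_0$ does not depend on it. Given $W_h(\theta)$, there are at most $K^2$ candidates for $W_{h+1}(\theta)$. A candidate belongs to this set exactly when some $v$ lets it beat the other candidates with the same ends. This is a system of at most $K^2$ strict or weak inequalities, linear and homogeneous in $(\theta,v)$. Eliminating $v$ leaves $O(K^4)$ such inequalities in $\theta$.

Hence $W_{h+1}(\theta)$ is determined by $W_h(\theta)$ and the signs of $O(K^6)$ linear forms, which depend only on $W_h(\theta)$. Any $m$ linear forms on $\mathbb R^d$ have at most $(2m+1)^d$ sign patterns. After $\lceil\log_2n\rceil$ levels there are thus $K^{O(\log n)}$ possible sets, each of size at most $K$. □

### 4.3 Counting Extreme Fragments

**Theorem 5.** *A fixed HMM on a tame topology with at most $L$ states per label has $2^{O(\log^{2L+1}n)}$ extreme fragments on any sequence of length $n$. It can be decoded within a time bound of the same form.*

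*Proof.* The *live graph* of a fragment has a vertex $(t,q)$, for $t$ in its interval, whenever some path from $I$ to $F$ reading $w$ is in state $q$ at position $t$. Consecutive layers are joined by the edges of $H$. A restriction has the same live vertices on its interval.

The *rank* of the fragment is the largest number of vertex-disjoint paths from the first layer to the last. Let $N_k$ count the extreme fragments of rank at least $k$. Then $N_{L+1}=0$. We will prove
$$N_k\le(n+N_{k+1})^{O(\log^2n)}. \tag{2}$$
Applying (2) for $k=L,\dots,1$, and then Lemma 2, proves the theorem.

*Reduction to One Component.* Take an extreme fragment of rank exactly $k$, and choose $k$ disjoint paths across it. Since $I$ is initial and $F$ is final, they form a walk in $H_k$. Cut the fragment wherever this walk changes component. There are at most $|Q|^k$ pieces, all extreme and of rank at least $k$.

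It is therefore enough to prove the bound (2) for extreme fragments of rank exactly $k$ whose tracks stay in one component $C$. If $C$ is not branching, the interval and the two end tuples determine the word, giving $O(n^2)$ fragments. We assume from now on that $C$ is branching. It then satisfies neither (W1) nor (W2).

*Blocks and Separators.* Repeatedly cut off the shortest prefix whose restriction has rank $k$. This gives *blocks* $z_1,\dots,z_m$, with $m\ge1$, and a remainder that is empty or has rank above $k$. A block is either a single position or an extreme fragment of higher rank extended by one position. So there are only $O(n+N_{k+1})$ possible blocks and remainders.

By Menger's theorem, block $z_j$ has a *separator* $S_j$ of $k$ vertices that meets every path across its live graph. It has exactly one vertex $S_j[a]$ on each track $a$. These vertices need not be in the same layer.

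Let $T_j[a,b]$ be the total weight of the paths that start at $S_j[a]$, follow the labeling, and stop at their first vertex in $S_{j+1}$, this vertex being $S_{j+1}[b]$. Splitting every path at its first visit to each separator gives
$$\alpha M(w)\beta=\alpha'\,T_1\cdots T_{m-1}\,\beta'. \tag{3}$$
Here $\alpha'\ge0$ depends only on $\alpha,z_1,S_1$, and $\beta'\ge0$ depends only on $\beta,z_m,S_m$ and the remainder.

Consider the successive visits of a path to the tracks. Every change of track is a bridge. As (W1) fails, a path changes track at most once. Therefore an off-diagonal entry $T_j[a,b]$ is zero unless there is a bridge $a\to b$. The diagonal entries are positive, because of the tracks themselves.

*Smooth Tracks Have Few Weights.* We claim that for a smooth track $a$, the products
$$p_a=T_1[a,a]\cdots T_{j-1}[a,a]$$
take only $n^{O(1)}$ values, over all fragments under consideration and all $j$.

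Let $\Gamma$ be the union of the paths from $S_i[a]$ to $S_{i+1}[a]$. None of them visits another track. Consider a window of $|Q|^{k+1}+1$ consecutive layers of $\Gamma$, and suppose two disjoint paths cross it. Extend them in $\Gamma$ to paths $\pi,\pi'$ from $S_i[a]$ to $S_{i+1}[a]$.

Replacing track $a$ by $\pi$ gives a walk in $H_k$ between two tuples of $C$, and hence a walk in $C$. Between its last meeting with $\pi$ before the window and its first meeting after it, $\pi'$ is a side path. Some pair $(P_t,r_t)$ repeats inside the window. This is a detour, contradicting smoothness.

By Menger's theorem, every such window thus contains a vertex common to all paths from $S_i[a]$ to $S_{i+1}[a]$. Splitting at these vertices writes $p_a$ as a product of at most $n$ factors. Each factor is determined by two states and a bounded number of labels and input symbols. As the HMM is fixed, there is a constant number $c$ of possible factors, and at most $(n+1)^c$ products. This proves the claim.

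*A Graph of Blocks.* With the $j$-th block of a fragment associate a *node*. It records $z_j$ as a fragment, the ordered separator $S_j$, and the products $p_a$ for the smooth tracks. There are $V=(n+N_{k+1})^{O(1)}$ possible nodes.

Group the fragments into *families* by their first node, last node, and remainder. There are $(n+N_{k+1})^{O(1)}$ families, so it suffices to bound the size of one. Join two nodes by an edge if they are consecutive in some member of the family. This graph is acyclic, and its paths have at most $n$ edges. Each edge $e$ determines a matrix $T_e$.

Every path from the first node to the last, followed by the remainder, spells a word on the common interval. Consecutive blocks have matching initial and final sets, so the blocks are restrictions of the fragment spelled. Thus (3) holds for all these paths, with the same $\alpha',\beta'$.

Since no two bridges are consecutive, the product $T$ along such a path satisfies
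$$T[a,a]=\prod_eT_e[a,a],\qquad
T[a,b]=\sum_e\Big(\prod_{e'<e}T_{e'}[a,a]\Big)\,T_e[a,b]\,\Big(\prod_{e'>e}T_{e'}[b,b]\Big)\quad(a\ne b). \tag{4}$$
For a smooth track $a$, the entry $T[a,a]$ is the number $p_a^*$ recorded in the last node. For an edge $e=XY$, the products before and after $e$ on this track are $p_a(X)$ and $p_a^*/p_a(Y)$. They depend only on $e$.

Order paths with the same ends lexicographically, first by their words and then by their node sequences. Fix a member $w$ of the family, and vectors $\alpha,\beta$ witnessing that it is extreme. The first path maximizing $\alpha'T\beta'$ spells $w$. We now choose edge data, depending only on the family, for which this path is a winner in Lemma 3.

*Case 1: No Bridge Has a Rough End.* Put $\rho_e=1$. For $e=XY$, let $\mathbf b_e$ have a coordinate $\log T_e[a,a]$ for each rough track $a$, and a coordinate
$$p_a(X)\,T_e[a,b]\,p_b^*/p_b(Y)$$
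for each pair $a,b$ joined by a bridge $a\to b$. Let $\mathbf y$ be the sum of these vectors along a path. By (4),
$$\alpha'T\beta'=\Phi(\mathbf y):=\text{const}+\sum_{a\text{ rough}}\alpha'_a\beta'_a\exp(\mathbf y_a)+\sum_{a\to b}\alpha'_a\beta'_b\,\mathbf y_{ab}.$$
The function $\Phi$ is convex. Let $\mathbf y^*$ belong to the first maximizing path, and put $\theta=\nabla\Phi(\mathbf y^*)$. Every path satisfies
$$0\ge\Phi(\mathbf y)-\Phi(\mathbf y^*)\ge\theta\cdot(\mathbf y-\mathbf y^*).$$
So $\mathbf y^*$ maximizes $\theta\cdot\mathbf y$, and every path tied with it also maximizes $\Phi$. The first maximizing path is therefore the winner at $(\theta,0)$.

*Case 2: Some Bridge Has a Rough End $r$.* As (W2) fails, $r$ is the only rough track and is an end of every bridge. As (W1) fails, either all bridges leave $r$ or all enter it.

Suppose they leave $r$. For $e=XY$, put $\rho_e=T_e[r,r]$, and let $\mathbf b_e$ have coordinates $T_e[r,b]\,p_b^*/p_b(Y)$ for $b\ne r$. By (4), along a path $\pi$,
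$$\alpha'T\beta'=\text{const}+\varphi_\pi(v),\qquad\text{where } v=\alpha'_r\beta'_r,\quad\theta_b=\alpha'_r\beta'_b .$$
If the bridges enter $r$, use the same $\rho_e$ and $v$, the coordinates $p_a(X)T_e[a,r]$, and $\theta_a=\alpha'_a\beta'_r$. The same identity then holds in the reversed graph. Either way, the first maximizing path is a winner.

*Summary.* By Lemma 3, each family has $V^{O(\log^2n)}$ members. This proves (2). □

Theorem 5 and Lemma 1 prove part 1 of Theorem 1, and Theorem 3 is part 2. Theorem 4 adds a classification with no refinement.

**Corollary 1.** *Let every emitting state of $H$ have a self-loop. If $H$ is tame, every fixed transition-emitting HMM on $H$ can be decoded in quasi-polynomial time. If $H$ is wild, one such HMM is NP-hard to decode.*

### 4.4 Models with Few Paths per Labeling

The Viterbi algorithm is exact when each labeling has one path. We close by finding the growth rate at which the number of paths can first cause hardness.

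**Theorem 6.** *If the largest number of complete paths sharing a labeling of length $n$ is $o(n^2)$, then every fixed HMM on the topology can be decoded in polynomial time. There is a fixed binary HMM with $O(n^2)$ paths per labeling that is NP-hard to decode.*

*Proof.* For the second statement, take six states $(i,\ell)$, with $i\in\{1,2,3\}$ and label $\ell\in\{0,1\}$. Join them all to $s$ and $f$, and add the edges $(i,\ell)\to(i',\ell')$ for $i'\in\{i,i+1\}$. A labeling has $O(n^2)$ paths. The two tuples $((1,\ell),(2,\ell),(3,\ell))$ lie in a branching component with bridges $1\to2\to3$. Theorem 3 applies, and refinement adds no paths.

For the first statement, we use a result of Weber and Seidl [13]. If a nondeterministic finite automaton has unboundedly many accepting paths per word, it has distinct useful states $p,q$ and a word labeling paths $p\to p$, $p\to q$, and $q\to q$. In particular, for every $m$, some word of length $O(m)$ has at least $m$ accepting paths.

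Let $Q_1$ consist of $s$ and the states $q$ for which the number of equally labeled paths from $s$ to $q$ is bounded. Let $Q_2$ contain the other emitting states. No edge leads from $Q_2$ to $Q_1$. For $q\in Q_2$, the number of equally labeled paths from $q$ to $f$ is bounded. Otherwise the cited result, applied on both sides of $q$, would give labelings of length $O(m)$ with $m^2$ paths.

Use the original probabilities, and split each $M_t(\ell)$ into blocks $M_t^{11},M_t^{12},M_t^{22}$ accordingly. For a labeling $w$, let $\alpha_t$ be the $Q_1$-part of $\alpha^sM(w_1\dots w_t)$, and let $\beta_t$ be the $Q_2$-part of $M(w_{t+1}\dots w_n)\beta^f$. Then
$$\alpha_t=\alpha_{t-1}M^{11}_t(w_t),\qquad \beta_{t-1}=M^{22}_t(w_t)\beta_t. \tag{5}$$
Splitting paths where they enter $Q_2$ gives
$$\Pr(x,w)=\sum_{t=1}^n\alpha_{t-1}M^{12}_t(w_t)\beta_t+\alpha_n\,\beta^f|_{Q_1}. \tag{6}$$

Each entry of $\alpha_t$ or $\beta_t$ is a sum of boundedly many products of at most $2n+1$ fixed probabilities. These vectors therefore take $n^{O(1)}$ values, which one forward sweep and one backward sweep can list.

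Form a layered graph on the triples $(t,\alpha_t,\beta_t)$ of listed values, with an edge for each label satisfying (5). Since $\alpha_0$ and $\beta_n$ are fixed, paths from layer 0 to layer $n$ correspond exactly to labelings. By (6), decoding is a longest path problem in this graph, which has polynomial size. □

## 5 Conclusions and Future Work

Up to refinement, and assuming that NP has no quasi-polynomial algorithms, two patterns on at most four tracks account for all NP-hardness of the most probable labeling problem in fixed HMMs. Without them, pruning the forward vectors gives an exact quasi-polynomial algorithm.

Two questions remain. First, Theorem 1 does not say that a wild topology is hard before refinement, or hard for every choice of probabilities. Corollary 1 removes the refinement only for transition-emitting models with self-loops. Classifying individual unrefined topologies with emissions on states is still open. Second, we do not know which tame topologies beyond those of [3, 4] and Theorem 6 admit polynomial time. Our general bound is far too large to predict practical running times, and it would be useful to measure the number of surviving vectors on real gene models.

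## References

1. T. Badics and E. Boros. Minimization of half-products. *Mathematics of Operations Research*, 23(3):649–660, 1998.
2. F. Barth, S. Funke, and C. Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In *ESA*, 2022.
3. B. Brejová, D. G. Brown, and T. Vinař. The most probable labeling problem in HMMs and its application to bioinformatics. In *WABI*, LNBI 3240, pages 426–437, 2004.
4. B. Brejová, D. G. Brown, and T. Vinař. The most probable annotation problem in HMMs and its application to bioinformatics. *Journal of Computer and System Sciences*, 73(7):1060–1077, 2007.
5. C. P. de Campos. New results for the MAP problem in Bayesian networks. arXiv:1007.3884, 2010.
6. Chillara, Gajjar, and Raja. A bound for shortest paths with several parameters, as reported in *Polyhedral structures for parametric linear programs*, arXiv:2612.23316, 2026.
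7. N. Fijalkow, C. Riveros, and J. Worrell. Probabilistic automata of bounded ambiguity. In *CONCUR*, 2017.
8. K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019.
9. D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley, 1980.
10. R. B. Lyngsø and C. N. S. Pedersen. The consensus string problem and the complexity of comparing hidden Markov models. *Journal of Computer and System Sciences*, 65(3):545–569, 2002.
11. E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *ESA*, 2006.
12. R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21(5):1071–1088, 1973.
13. A. Weber and H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science*, 88(2):325–349, 1991.
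14. Z. Wu and Q. He. Optimal switching sequence for switched linear systems. arXiv:1805.04677, 2018.
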